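# Superadditivity Characterizes How Speed Affects the Data Offloading Ratio in Multi-Hop D2D Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** For direct device-to-device (D2D) delivery over independent exponential contacts, earlier approximate analyses found that the data offloading ratio increases with the user speed. We determine what can happen when devices also relay data and links interfere. We consider one request with a deadline, fluid data, unlimited relay buffers, a speed-independent transmission rate, and optimal causal scheduling. Let $\mathcal P(s)$ be the offloading ratio at speed $s$. For every stationary contact process, $s\mathcal P(s)$ is superadditive. Our main result is the converse. Every $[0,1]$-valued curve with this property is approximated, at any finite set of speeds, by a network with one shared channel and independent, identically distributed exponential links. The graph, the contact parameters and the rate depend on the target. Consequently, only integer speed-ups are guaranteed not to hurt, and a speed-up slightly below two can nearly halve the offloading ratio. Without interference, and for any stationary contacts, a speed-up retains at least the fraction $2\sqrt2-2$ of the offloading ratio, and this constant is sharp.

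## I. Introduction

Caching at mobile devices allows a request to be served over device-to-device (D2D) links instead of by the base station (BS) [3]. These links appear and disappear as users move, so it is natural to ask whether faster users offload more. Since [4], mobility has been regarded as a resource, especially when devices carry data for one another.

Wang, Zhang, Song and Letaief [1] studied this question with a model that includes both contact and inter-contact times. Using a beta approximation, they showed that the data offloading ratio increases with speed when all pairs have the same exponential contact statistics. Heterogeneous pairs were treated in [2]. Both works consider direct delivery without interference between D2D pairs. Negative effects of mobility were reported in [5], where a file must be received within one contact, and in [6], at the level of scaling laws.

A related question for a single queue is Ross's second conjecture [7], which states that faster modulation of the arrival rate reduces delay. It holds for classes of Markov environments that include two-state chains [8], [9], while finite-state counterexamples were recently given in [10]. A wireless queue among moving interferers was studied by convex ordering in [11].

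These results might suggest that speed is harmless when links are independent two-state chains, partial downloads count, and the scheduler adapts optimally. In this paper, we show that this fails in multi-hop networks, and we identify the law that replaces it. We keep the fluid data and the speed-independent rate of [1], and add relays with unlimited buffers, interference, and optimal causal scheduling. The results for the offloading ratio $\mathcal P(s)$ of a request at speed $s$ are as follows.

- **Characterization.** The pointwise closure of the set of all curves $\mathcal P$ consists exactly of the functions $f:(0,\infty)\to[0,1]$ for which $sf(s)$ is superadditive. The closure is unchanged if we allow only one shared channel and independent, identically distributed exponential links on a graph (Theorem 1).
- **Worst-case loss.** A speed-up by $r\ge1$ retains at least the fraction $\lfloor r\rfloor/r$ of the offloading ratio. This is sharp for those exponential networks (Corollary 1).
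- **Recovering monotonicity.** If file sizes have a nonincreasing density with finite mean, and deadlines are proportional to sizes, then speed never reduces the offloaded fraction (Corollary 2).
- **The role of interference.** Without interference, the expected amount of deliverable data is nondecreasing in speed. For a finite file, the sharp worst-case factor over stationary contacts improves from $1/2$ to $2\sqrt2-2$ (Theorem 2).

Superadditivity follows from the standard device of cutting time into blocks. The main contribution is the converse, in which we build deterministic timing out of memoryless links and bound every causal scheduler. The networks that we construct are very large. They establish what can be guaranteed, and are not meant to represent typical deployments.

## II. System Model and Performance Metric

This section describes the contact process and the multi-hop delivery model, and then defines the data offloading ratio.

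### A. User Mobility Model

The users are the vertices of a finite graph. Its edges, called *links*, are the pairs that can meet. Let $H_e(t)=1$ if link $e$ is in contact, or *on*, at time $t$, and let $H_e(t)=0$ otherwise. The vector process $H$ is right-continuous and stationary. Different links may be dependent.

**Definition 1.** The contacts are *homogeneous exponential* if the $H_e$ are independent stationary two-state Markov chains, with the same contact parameter $\lambda^C>0$ and the same inter-contact parameter $\lambda^I>0$ on every link. The mean contact and inter-contact times are $1/\lambda^C$ and $1/\lambda^I$, and a link is on with probability $p=\lambda^I/(\lambda^C+\lambda^I)$.

This is the homogeneous model of [1], except that some pairs never meet, as is allowed in [2]. Following [1], at *speed* $s>0$ all users traverse the same paths $s$ times as fast. The contact process then becomes $H(st)$.

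### B. Caching and File Transmission Model

At time $0$, a *requester* asks for a file of size $C$. The file is cached at some other users, called *helpers*. Data missing at the deadline $T^d$ are supplied by the BS. Every user can store and forward data.

Each link gives two directed arcs. An *interference constraint* assigns to each contact state $x$ a set $\Gamma(x)\ni0$ of allowed rate vectors $c$, with $0\le c_e\le Rx_e$ on each arc $e$. Two cases are of particular interest:

- With *orthogonal links*, there is no further restriction.
- With a *shared channel*, we also require $\sum_e c_e\le R$. This describes time sharing with one active transmission at a time, as in a cluster of [3].

A *causal policy* chooses $c(t)\in\Gamma(H(st))$ from the contacts observed during $[0,t]$, possibly with independent randomization. Formally, $c$ is progressively measurable for the corresponding filtration.

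**Definition 2.** A *journey* in $[a,b]$ is a simple directed path from a helper to the requester, together with nondecreasing crossing times in $[a,b]$ for its arcs. A *flow* is a finite measure on journeys such that, for each arc $e$ and Borel set $B$, the journeys crossing $e$ during $B$ have mass at most $\int_Bc_e(t)\,dt$. The *deliverable data* $D[a,b]$ is the supremum of the masses of flows.

This is the usual fluid idealization of what random linear network coding [12] delivers over a given schedule.

### C. Performance Metric

The data offloading ratio at speed $s$ is
$$
\mathcal P(s)=\sup_{\text{causal policies}}\ \frac{\mathbb E\big[\min(D[0,T^d],C)\big]}{C}.
$$
If all links join a helper to the requester and the channel is shared, this is the per-request ratio of [1].

We choose units in which $T^d=C=1$. Stretching time by the factor $s$ gives
$$
G(s):=s\mathcal P(s)=\sup\ \mathbb E\big[\min(D[0,s],s)\big],\tag{1}
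$$
where the supremum is over causal policies **at speed one**. All proofs use this form.

## III. Data Offloading Ratio Analysis

In this section, we first derive properties shared by all networks. We then construct exponential networks with a prescribed offloading ratio.

### A. Deliverable data analysis

A *cut* is an increasing family $(A_t)$ of sets of users, each containing the helpers and excluding the requester. Let $\kappa_t(A)$ be the total rate at time $t$ of the arcs leaving $A$.

**Lemma 1.** For every schedule,
$$
D[a,b]=\min_{(A_t)}\int_a^b\kappa_t(A_t)\,dt.\tag{2}
$$
Moreover, for $t_1\le t_2\le t_3\le t_4$,
$$
D[t_1,t_3]+D[t_2,t_4]\le D[t_1,t_4]+D[t_2,t_3].\tag{3}
$$

*Proof.* See Appendix A. ∎

Formula (2) is the continuous-time max-flow min-cut theorem [13], and (3) is an uncrossing inequality of a kind familiar for flows over time [14]. The proof is included for completeness.

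**Proposition 1.** For any stationary contacts and any interference constraint, $G$ is superadditive:
$$G(s_1+s_2)\ge G(s_1)+G(s_2).$$

*Proof.* Use a policy for horizon $s_1$ on $[0,s_1)$. Then apply a policy for horizon $s_2$ to $H(s_1+\cdot)$, which has the same law as $H$. The combined policy is causal, and flows in the two windows add. Since
$$\min(D_1+D_2,s_1+s_2)\ge\min(D_1,s_1)+\min(D_2,s_2),$$
the claim follows from (1). ∎

A nonnegative superadditive function is nondecreasing. This applies to $G$, but it does not make $G(s)/s$ nondecreasing.

### B. Networks with a prescribed data offloading ratio

The construction has one building block.

**Definition 3.** A *bundle* of width $W$ and length $L\ge2$ consists of $W$ internally disjoint paths, each with $L$ links, between two users. A path is *$\zeta$-traversable in $[a,b]$* if there are times $a\le t_1\le\dots\le t_L\le b-\zeta$ such that its $l$th link is on throughout $[t_l,t_l+\zeta]$. For $\zeta=0$, we call it *traversable*.

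With a suitable width, a bundle acts as an almost deterministic delay.

**Lemma 2.** Consider homogeneous exponential contacts with any given parameters. Let $0<3\rho<d$ and $\bar s,\beta>0$. There are $W$, $L$ and $\zeta\in(0,\rho]$ such that, with probability at least $1-\beta$, the bundle has both of the following properties.

(a) For every $t\in[0,\bar s]$, no path is traversable in $[t,t+d-3\rho]$.

(b) For every $t\in\rho\mathbb Z\cap[0,\bar s]$, some path is $\zeta$-traversable in $[t,t+d-\rho]$.

*Proof.* See Appendix B. ∎

To bound all policies at once, we will charge a time-dependent price for using the channel. Superadditivity provides this price.

**Lemma 3.** Let $g:(0,\infty)\to[0,\infty)$ be superadditive, and let $\Sigma\subset(0,\infty)$ be finite and nonempty. There are $d>0$ and a continuous $\pi:[0,\infty)\to[0,\infty)$ such that, for every $s\in\Sigma$, we have $m_s:=\lfloor s/d\rfloor\ge2$ and
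$$
d\sum_{j=0}^{m_s-1}\pi(t+jd)\ge g(s)\quad\text{for all }t\ge0,\tag{4}
$$
$$
\int_0^s\pi(t)\,dt\le g(s).\tag{5}
$$

*Proof.* See Appendix C. ∎

We now describe the network. It has one helper. For each $\sigma\in\Sigma$ with $g(\sigma)>0$, the helper is joined to the requester by $N$ *chains of type $\sigma$*. Different chains share only these two users. With $m=m_\sigma$, a chain is the series connection
$$
\text{toll }1\ \to\ \text{delay}\ \to\ \text{toll }2\ \to\ \cdots\ \to\ \text{delay}\ \to\ \text{toll }m\ \to\ \text{exit link}.
$$
Each *delay* is a bundle from Lemma 2. Each *toll* is a bundle so wide that, with high probability, it is connected at all relevant times. Its purpose is to consume channel time. Toll $j$ has length
$$
h_{\sigma,j}=\Big\lceil\frac{R}{v_{\sigma,j}}\Big\rceil,\qquad
v_{\sigma,j}=\frac{g(\sigma)}{d}\,\theta^{-(m_\sigma-j)},\qquad
\theta=e^{-\lambda^Cd}.\tag{6}
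$$
With the whole channel, it therefore carries data at a rate close to $v_{\sigma,j}$.

The idea is as follows. The delays prevent data from moving early. The exit link rarely starts a new contact, so data must reach it before its current contact ends, which penalizes moving late. A causal policy cannot know which contacts will last. The factor $\theta^{-(m_\sigma-j)}$ compensates for the resulting loss only if the data do not wait. Thus, delivering $g(\sigma)$ through these chains occupies the channel throughout a window of length about $\sigma$. Scheduling becomes a problem of packing such windows.

**Proposition 2.** Let $g$ be superadditive with $0\le g(s)\le s$, and let $\Sigma$ be a finite nonempty set of speeds with maximum $\bar s$. For every $\epsilon\in(0,1/8)$, there is a network with one helper, homogeneous exponential contacts, a shared channel and $R>1$ such that, for all $s\in\Sigma$,
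$$
(1-8\epsilon)g(s)\le G(s)\le(1+2\epsilon)\big(g(s)+\epsilon\bar s\big)+\epsilon(2+\bar s).\tag{7}
$$

*Proof.* See Appendix D. ∎

## IV. Effect of Mobile User Speed

In this section, we characterize the possible effects of speed, and then examine what changes when interference is removed.

### A. Networks with interference

**Theorem 1.** For $f:(0,\infty)\to[0,1]$, the following are equivalent.

(i) The function $sf(s)$ is superadditive.

(ii) For every finite set $\Sigma$ of speeds and every $\varepsilon>0$, some network with stationary contacts and some interference constraint satisfies $|\mathcal P(s)-f(s)|\le\varepsilon$ on $\Sigma$.

(iii) Statement (ii) holds with one helper, homogeneous exponential contacts, a shared channel, and $T^d>C/R$.

In (iii), the graph, $\lambda^C$, $\lambda^I$ and $R$ may depend on $f$, $\Sigma$ and $\varepsilon$.

*Proof.* Proposition 2, applied to $g(s)=sf(s)$ with $\epsilon$ small, shows that (i) implies (iii). Clearly (iii) implies (ii). Finally, apply (ii) to $\Sigma=\{s_1,s_2,s_1+s_2\}$, use Proposition 1, and let $\varepsilon\to0$. This gives (i). ∎

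**Remark.** If $f$ is continuous, the approximation can be made uniform on any compact interval of positive speeds. It suffices to take a fine grid, since $G(s)$ and $sf(s)$ are nondecreasing. The theorem also holds for the ratio averaged over all users, as in [1], when each request is served on its own. See the end of Appendix D.

**Corollary 1.** The following statements hold for all networks, and also within the class in (iii).

(a) For $r\ge1$,
$$\mathcal P(rs)\ge\frac{\lfloor r\rfloor}{r}\,\mathcal P(s),$$
and the factor cannot be improved for any $r$.

(b) The inequality $\mathcal P(s)\ge\min_l\mathcal P(s_l)$ holds in every network if and only if $s$ is a nonnegative integer combination of $s_1,\dots,s_n$.

*Proof.* For (a), we have $G(rs)\ge G(\lfloor r\rfloor s)\ge\lfloor r\rfloor G(s)$. Sharpness follows from Theorem 1 with $tf(t)=s\lfloor t/s\rfloor$.

Sufficiency in (b) follows from Proposition 1. For necessity, let $tf(t)$ be the largest nonnegative integer combination of the $s_l$ not exceeding $t$. This function is superadditive, and $f(s_l)=1$. If $s$ is not such a combination, then $f(s)<1$, and Theorem 1 gives a counterexample. ∎

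In particular, there is a homogeneous exponential network that offloads more than $99\%$ of the file at speed $1$ and less than $51\%$ at speed $1.99$.

Variation in the file size can remove this effect. The next result uses an observation of Bruckner and Ostrow [15] on averages of superadditive functions.

**Corollary 2.** Suppose that a request has size $\xi C$ and deadline $\xi T^d$, where $\xi$ is known to the scheduler and independent of the contacts. If $\xi$ has finite mean and a nonincreasing density on $(0,\infty)$, then in every network the ratio of expected offloaded data to expected requested data is nondecreasing in $s$.

*Proof.* By rescaling time, this ratio equals
$$\frac{\mathbb E[\xi\,\mathcal P(s\xi)]}{\mathbb E[\xi]}=\frac{\mathbb E[G(s\xi)]}{s\,\mathbb E[\xi]}.$$
A nonincreasing density is a mixture of uniform densities on intervals $(0,a)$. It is therefore enough to show that $y^{-2}\int_0^yG$ is nondecreasing. This function is locally absolutely continuous, with derivative $y^{-3}\big(yG(y)-2\int_0^yG\big)$ almost everywhere. Integrating $G(y)\ge G(x)+G(y-x)$ over $x\in(0,y)$ shows that the derivative is nonnegative. ∎

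### B. Networks without interference

With orthogonal links, it is optimal to use every arc in contact at rate $R$. Let $\bar D(s)$ be the expected deliverable data by the deadline at speed $s$, without truncation at the file size.

**Theorem 2.** Consider orthogonal links and any stationary contacts.

(a) The function $s\bar D(s)$ is convex, and $\bar D(s)$ is nondecreasing.

(b) For $r=n+\vartheta$, with an integer $n\ge1$ and $0\le\vartheta<1$,
$$
\mathcal P(rs)\ge\frac{n+\vartheta^2}{n+\vartheta}\,\mathcal P(s)\ge(2\sqrt2-2)\,\mathcal P(s).\tag{8}
$$
For each $r$, the first factor is the best possible over stationary contacts. It equals $2\sqrt2-2$ at $r=\sqrt2$.

*Proof.* See Appendix E. ∎

**Remark.** Part (a) is a network analogue of the concavity of the mean of a reflected process with stationary increments [16]. Theorem 2 also covers direct delivery over a shared channel: merge the helpers into one, whose link is on whenever one of the original links is on. Hence, relaying and interference are both needed to retain less than $2\sqrt2-2$.

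## V. Numerical Results

The table evaluates the infimum of $\mathcal P(rs)/\mathcal P(s)$ given by Corollary 1 and Theorem 2. The entries come from the formulas, not from simulation.

| Speed-up $r$ | 1.25 | $\sqrt2$ | 1.5 | 1.9 | 1.99 | 2 | 2.5 |
|---|---|---|---|---|---|---|---|
| Shared channel, homogeneous exponential contacts | 0.800 | 0.707 | 0.667 | 0.526 | 0.503 | 1 | 0.800 |
| Orthogonal links, stationary contacts | 0.850 | 0.828 | 0.833 | 0.953 | 0.995 | 1 | 0.900 |

Without interference, a speed-up just below an integer is almost safe. With a shared channel, these are the speed-ups at which the possible loss peaks.

## VI. Conclusions

We characterized, up to pointwise approximation, how the optimal causal offloading ratio of a multi-hop D2D network can depend on speed. Apart from $0\le\mathcal P\le1$, the only constraint is the superadditivity of $s\mathcal P(s)$. Assuming independent and identical exponential links adds no further constraint. This does not contradict [1], [2], which concern direct delivery. Our converse uses designed graphs and causal scheduling. It does not settle the case in which every pair of users meets with the same parameters, or the case in which future contacts are known.

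## Appendix

### A. Proof of Lemma 1

Fix a cut and a journey. Consider the last arc whose tail lies in $A_t$ at its crossing time $t$. Its head is outside $A_t$, because the cut is increasing and excludes the requester. So every journey crosses the cut, which proves "$\le$" in (2).

The value of a cut is continuous in the times at which the users enter it. Hence the minimum is attained, and it is measurable in the schedule.

For the reverse inequality, divide $[a,b]$ into $n$ equal slots and make one copy of the graph for each slot. Give each arc the integral of its rate over the slot as its capacity. Join each copy of a user to the next by an arc of infinite capacity. Every finite cut separating the copies of the helpers from those of the requester is a cut in our sense. The finite max-flow min-cut theorem therefore gives a path flow of mass at least the right side of (2). Replacing loops by waiting makes the underlying paths simple.

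Draw each crossing time within its slot, with density proportional to the rate of the arc. The resulting measure satisfies the capacity constraints, and violates the order of crossing times by at most $(b-a)/n$. These measures have bounded mass on a compact space. A subsequential weak limit is a flow of the required mass.

For (3), take minimum cuts $(A_t)$ on $[t_1,t_4]$ and $(B_t)$ on $[t_2,t_3]$. On $[t_1,t_3]$, use $A_t$ before $t_2$ and $A_t\cup B_t$ afterwards. On $[t_2,t_4]$, use $A_t\cap B_t$ before $t_3$ and $A_t$ afterwards. Both families are cuts. Now (3) follows from (2) and
$$\kappa_t(A\cup B)+\kappa_t(A\cap B)\le\kappa_t(A)+\kappa_t(B).\qquad∎$$

### B. Proof of Lemma 2

Write $\mu=\lambda^C$ and $\nu=\lambda^I$. Let $q_L(y)$ be the probability that a path with $L$ links is traversable in $[0,y]$.

The earliest traversal crosses each link as soon as possible. The links are independent and stationary, so the $L$ waiting times are independent. Each is zero with probability $p$, and otherwise exponential with parameter $\nu$. A sum of $k$ such exponentials is at most $y$ with probability between $e^{-\nu y}(\nu y)^k/k!$ and $(\nu y)^k/k!$. Since $(1-p)\nu=p\mu$,
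$$
e^{-\nu y}p^LQ_L(y)\le q_L(y)\le p^LQ_L(y),\qquad
Q_L(y)=\sum_{k=0}^L\binom Lk\frac{(\mu y)^k}{k!}.
$$

Put $y_1=d-2\rho$ and $y_2=d-\rho$. For fixed $n$, the terms of $Q_L(y_1)$ with $k<n$ are $O(L^{n-1})$, whereas the term $k=n$ has order $L^n$. Therefore
$$\liminf_{L\to\infty}\frac{Q_L(y_2)}{Q_L(y_1)}\ge\Big(\frac{y_2}{y_1}\Big)^n\quad\text{for every }n,$$
and so $q_L(y_2)/q_L(y_1)\to\infty$. With $W=\lceil(q_L(y_1)q_L(y_2))^{-1/2}\rceil$, we get
$$Wq_L(y_1)\to0,\qquad Wq_L(y_2)\to\infty.$$

Each interval in (a) lies in an interval of length $y_1$ starting in $\rho\mathbb Z\cap[0,\bar s]$. Thus, with $\zeta=0$, the probability that (a) or (b) fails is at most
$$(1+\bar s/\rho)\big(Wq_L(y_1)+e^{-Wq_L(y_2)}\big).$$
Fix $L$ so that this is below $\beta/2$.

Almost surely, an earliest traversal from a grid time $t$ does not end exactly at $t+y_2$, and each link stays on for a positive time after it is crossed. A successful traversal is thus a $\zeta$-traversal for all sufficiently small $\zeta$. A small deterministic $\zeta>0$ therefore adds at most $\beta/2$ to the failure probability. ∎

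### C. Proof of Lemma 3

For $t\ge0$, define
$$g^*(t)=\max\Big\{\sum_lg(s_l):\ s_l\in\Sigma,\ \sum_ls_l\le t\Big\},$$
allowing repetitions and the empty sum. This is a nondecreasing, superadditive, right-continuous step function. Since $g$ is superadditive and nondecreasing, $g^*=g$ on $\Sigma$.

Choose $\delta\in(0,1]$ such that $g^*((1+\delta)^2s)=g(s)$ for all $s\in\Sigma$. Set
$$d=\tfrac{\delta}{2}\min\Sigma,\qquad w_n=g^*((1+\delta)nd).$$
Then $m_s\ge2$. Define $\pi(nd)=(w_{n+1}-w_n)/d$ for integers $n\ge0$, and interpolate linearly.

At $t=nd$, the left side of (4) is $w_{n+m_s}-w_n\ge w_{m_s}$. This is at least $g(s)$, because
$$(1+\delta)m_sd\ge(1+\delta)(1-\delta/2)s\ge s.$$
The left side of (4) is linear between grid points, so (4) holds for all $t$.

Finally, $(m_s+2)d\le(1+\delta)s$, and hence
$$\int_0^s\pi\le d\sum_{n=0}^{m_s+1}\pi(nd)=w_{m_s+2}\le g^*((1+\delta)^2s)=g(s).\qquad∎$$

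### D. Proof of Proposition 2

If $g$ vanishes on $\Sigma$, take a network without links. Otherwise, take $d$ and $\pi$ from Lemma 3, and use the network of Section III-B. Write $\mu=\lambda^C$, $\nu=\lambda^I$ and $M=\max_\sigma m_\sigma$. Note that $Md\le\bar s$.

**Step 1: Parameters.** We choose the parameters in the following order.

1. Choose $\eta\in(0,d)$ such that $|\pi(t)-\pi(t')|\le\epsilon$ whenever $t,t'\in[0,2\bar s]$ and $|t-t'|\le2\eta$.

2. Choose $\mu$ such that $(\bar s^2/d)e^{-\mu\eta}\le\epsilon$.

3. Choose an integer $K$ such that $\rho=d/K$ satisfies $3M\rho\le\eta$ and $e^{3\mu M\rho}\le1+\epsilon$.

4. Choose $\nu>0$ such that $\nu\bar se^{\mu\bar s}\le\epsilon\min(1,d/\bar s^2)$.

5. Put $u_{j,k}=(j-1)d+k\rho$ for $0\le k<K$. For a given type $\sigma$, with $m=m_\sigma$ and $1\le j\le m$, let $\mathcal N_{j,k}$ be the set of its chains whose exit link is on throughout $[u_{1,k},u_{j,k}]$. Define $\mathcal N_k^*$ in the same way for $[u_{1,k},u_{m,k}+\rho]$. The sizes of these sets are binomial, with means $Np\theta^{j-1}$ and $Np\theta^{m-1}e^{-\mu\rho}$. Choose $N$ so that, with probability at least $1-\epsilon$, all these sizes, for all types, lie between $1-\epsilon$ and $1+\epsilon$ times their means.

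6. By Lemma 2, choose the delay bundles and $\zeta$ so that, with probability at least $1-\epsilon$, all delays satisfy (a) and (b). Let $J$ be the total number of delay links and exit links.

7. Put
$$b_\sigma=\frac{(1-3\epsilon)g(\sigma)}{KNp\,\theta^{m_\sigma-1}}.$$
Choose $R>1$ such that $\epsilon R\ge v_{\sigma,j}$ and $\epsilon R/J\ge Kb_\sigma/\zeta$ for all $\sigma$ and $j$. This fixes the toll lengths (6), which satisfy $2\le h_{\sigma,j}\le(1+\epsilon)R/v_{\sigma,j}$.

8. Choose the toll widths so that, with probability at least $1-\epsilon$, every toll has a path whose links are all on throughout $[0,\bar s]$. This is possible because each path has this property independently with positive probability.

**Step 2: Lower bound.** Fix $s\in\Sigma$ with $g(s)>0$, and write $m=m_s$ and $b=b_s$. Only chains of type $s$ will carry data. The intervals $I_{j,k}=[u_{j,k},u_{j,k}+\rho)$ partition $[0,md)\subset[0,s]$. Consider the following policy.

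- Each delay link and exit link receives the forward rate $\epsilon R/J$ whenever it is on.
- During $I_{j,k}$, in every chain of $\mathcal N_{j,k}$, select the first path of toll $j$ that is currently entirely on, if there is one. Give each of its forward arcs the rate $b/\rho$. If $|\mathcal N_{j,k}|$ exceeds $1+\epsilon$ times its mean, leave the tolls idle instead.

The policy is causal, since $\mathcal N_{j,k}$ is known at time $u_{j,k}$. It is feasible, since the total rate given to tolls is at most
$$
(1+\epsilon)Np\theta^{j-1}\cdot\frac{(1+\epsilon)R}{v_{s,j}}\cdot\frac b\rho
=(1+\epsilon)^2(1-3\epsilon)R\le(1-\epsilon)R.
$$

Suppose that the events in items 5, 6 and 8 occur, which has probability at least $1-3\epsilon$. For each $k$ and each chain in $\mathcal N_k^*$, define journeys indexed by $z\in[0,1)$, with mass $b\,dz$, as follows.

- Cross all of toll $j$ at time $u_{j,k}+z\rho$, along the path selected at that time.
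- For $j<m$, take a $\zeta$-traversal of the next delay in $[u_{j,k}+\rho,u_{j+1,k}]$. Cross its links at the traversal times increased by $z\zeta$.
- Cross the exit link at time $u_{m,k}+z\rho$.

The load on each toll arc is at most its assigned rate. The load on each delay arc or exit arc is at most $Kb/\zeta\le\epsilon R/J$, and occurs only while the link is on. These journeys therefore form a flow. Since $e^{-\mu\rho}\ge1-\epsilon$, its mass is
$$b\sum_k|\mathcal N_k^*|\ge(1-3\epsilon)(1-\epsilon)^2g(s)\ge(1-5\epsilon)g(s).$$
As $g(s)\le s$, the lower bound in (7) follows from (1).

**Step 3: Upper bound.** Fix $s\in\Sigma$ and any causal policy, with filtration $(\mathcal F_t)$. Let $R\alpha_{\ell,j}(t)$ be the total rate of the arcs in toll $j$ of chain $\ell$. The shared channel gives
$$\sum_{\ell,j}\alpha_{\ell,j}(t)\le1.\tag{9}$$

Let $Z_\ell(t)$ be the indicator that the exit link of chain $\ell$ is on at some time in $[t,\bar s]$, with $Z_\ell(t)=0$ for $t>\bar s$. If $Z_\ell(t+y)=1$, then this link either stays on throughout $[t,t+y]$ or starts a new contact in $(t,\bar s]$. By the Markov property and the independence of the links,
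$$
\mathbb E[Z_\ell(t+y)\mid\mathcal F_t]\le e^{-\mu y}+\nu\bar s,\qquad y\ge0.\tag{10}
$$

Let $\mathcal E$ be the event that all delays satisfy Lemma 2(a). On $\mathcal E$, consider any flow. Each journey lies in one chain and follows one path of each bundle of that chain. Almost every journey crosses links only while they are on.

Consider a chain $\ell$ of type $\sigma$, and write $m=m_\sigma$. For each journey in it and each $j$, mark one of its $h_{\sigma,j}$ arcs in toll $j$ uniformly at random. Let $t_j$ be the crossing time of the marked arc. Marking preserves the mass of the flow. By the capacity constraints, the marginal measure of $t_j$ has density at most
$$
R\alpha_{\ell,j}(t)/h_{\sigma,j}\le v_{\sigma,j}\,\alpha_{\ell,j}(t).\tag{11}
$$
By Lemma 2(a),
$$t_{j+1}-t_j\ge d-3\rho.\tag{12}$$
The exit link is crossed at or after $t_m$, so $Z_\ell(t_m)=1$. Call a marked journey *late* if $t_m>t_1+(m-1)d+\eta$, and *punctual* otherwise.

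*Late journeys.* Since $Z_\ell$ is nonincreasing, (11) bounds their mass in chain $\ell$ by
$$
X_\ell=\int_0^sv_{\sigma,1}\,\alpha_{\ell,1}(t)\,Z_\ell\big(t+(m-1)d+\eta\big)\,dt.
$$
We define $X_\ell$ by this formula also outside $\mathcal E$. Because $\alpha_{\ell,1}(t)$ is $\mathcal F_t$-measurable, (6), (9), (10) and $g(\sigma)\le\bar s$ give
$$
\mathbb E\sum_\ell X_\ell\le\frac{\bar s^2}{d}\big(e^{-\mu\eta}+\nu\bar se^{\mu\bar s}\big)\le2\epsilon.\tag{13}
$$

*Punctual journeys.* For these, (12) implies
$$|t_j-t_1-(j-1)d|\le\eta+3M\rho\le2\eta\quad\text{for all }j.$$
By (4) and the choice of $\eta$,
$$1\le\frac d{g(\sigma)}\sum_{j=1}^m\big(\pi(t_j)+\epsilon\big).$$
By (12), we also have $Z_\ell(t_j+(m-j)(d-3\rho))=1$. Integrate over the punctual journeys, and use (11) and (6). Their mass in chain $\ell$ is at most
$$
Y_\ell=\sum_{j=1}^m\int_0^s(\pi(t)+\epsilon)\,\alpha_{\ell,j}(t)\,\theta^{-(m-j)}Z_\ell\big(t+(m-j)(d-3\rho)\big)\,dt.
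$$
Again, this formula defines a nonnegative variable on the whole probability space. By (10),
$$
\theta^{-(m-j)}\,\mathbb E\big[Z_\ell\big(t+(m-j)(d-3\rho)\big)\,\big|\,\mathcal F_t\big]
\le e^{3\mu M\rho}+\nu\bar se^{\mu\bar s}\le1+2\epsilon.
$$
Using causality, (9) and (5), we obtain
$$
\mathbb E\sum_\ell Y_\ell\le(1+2\epsilon)\int_0^s(\pi+\epsilon)\le(1+2\epsilon)\big(g(s)+\epsilon\bar s\big).\tag{14}
$$

The variables $X_\ell$ and $Y_\ell$ do not depend on the flow. Hence
$$\min(D[0,s],s)\le\sum_\ell(X_\ell+Y_\ell)+\bar s\,\mathbf 1_{\mathcal E^c}.$$
Since $\Pr[\mathcal E^c]\le\epsilon$, (13) and (14) give the upper bound in (7). ∎

**The ratio averaged over users.** Averaging preserves superadditivity. For the converse, take a library of one file, cached only at the helper. Add $U$ users that form a clique with the original requester, using the same contact parameters.

Every journey to a new user passes through the original requester, so Step 3 applies to each new user. For the lower bound, multiply the rates in Step 2 by $1-\epsilon$. Forward the arriving data at once to the new user, over a two-link path that is currently on. This needs a total rate of at most $2Nb/\rho$, which is at most $\epsilon R$ by item 7, since $J\ge2N$ and $\zeta\le\rho$.

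As $U\to\infty$, the probability that such a path exists throughout $[0,\bar s]$ tends to one. So does the proportion of new users in the network. Letting $U\to\infty$ and then $\epsilon\to0$ gives the required approximation.

### E. Proof of Theorem 2

Throughout, $D[a,b]$ is computed at speed one with $c_e=RH_e$. The family $(D[a,b])$ is stationary under time shifts. By (2), $D[a,b]$ is Lipschitz in $a$ and $b$, with a deterministic constant.

*Part (a).* Let $\gamma(t)=\mathbb E[D[0,t]]=t\bar D(t)$. Apply (3) to the times $0$, $y$, $t+y$ and $t+2y$, and take expectations. This gives
$$2\gamma(t+y)\le\gamma(t+2y)+\gamma(t).$$
Since $\gamma$ is continuous, it is convex. Since $\gamma(0)=0$, the ratio $\gamma(t)/t$ is nondecreasing.

*Part (b).* Replacing $H(t)$ by $H(st)$, we may assume that $s=1$. Let $\gamma(t,y)=\mathbb E[\min(D[0,t],y)]$, so that $r\mathcal P(r)=\gamma(r,r)$. We first show that
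$$\gamma(r,n+1)\ge r\,\mathcal P(1).\tag{15}$$

By continuity, we may assume that $r\in q^{-1}\mathbb Z$ for an integer $q\ge1$. We use only windows with endpoints on this grid. Write $a^+=a+1/q$ and $b^-=b-1/q$, and set $D=0$ on empty or degenerate windows. For $a<b$, define
$$\omega([a,b])=D[a,b]-D[a^+,b]-D[a,b^-]+D[a^+,b^-].$$
For a window of one grid step, this equals $D[a,b]\ge0$. For longer windows, it is nonnegative by (3). Telescoping gives $D[a,b]=\sum_{I\subset[a,b]}\omega(I)$. Keep only the short intervals, and put
$$\tilde D[a,b]=\sum_{I\subset[a,b],\ |I|\le1}\omega(I).$$
Then $\tilde D\le D$, with equality on windows of length at most one. Moreover, $\tilde D$ is stationary, increasing in the window, and superadditive over adjacent windows. For $b-a>1$,
$$\tilde D[a,b]+\tilde D[a^+,b^-]=\tilde D[a^+,b]+\tilde D[a,b^-].$$

Both terms on the right lie between the two terms on the left. Apply the concave function $\min(\cdot,n+1)$ and take expectations. It follows that
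$$\psi(t)=\mathbb E\big[\min(\tilde D[0,t],n+1)\big]$$
is concave on the grid points $t\ge1$. Also, $\psi(1)\ge\mathcal P(1)$ and
$$\psi(n+1)\ge\sum_{k=0}^n\mathbb E\big[\min(D[k,k+1],1)\big]=(n+1)\mathcal P(1).$$
Concavity gives $\psi(r)\ge r\mathcal P(1)$, which proves (15).

Proposition 1 gives $\gamma(r,n)\ge\gamma(n,n)\ge n\mathcal P(1)$. Since $\gamma(r,y)$ is concave in $y$,
$$
\gamma(r,r)\ge(1-\vartheta)\gamma(r,n)+\vartheta\gamma(r,n+1)
\ge\big[(1-\vartheta)n+\vartheta r\big]\mathcal P(1)=(n+\vartheta^2)\mathcal P(1).
$$
This is the first inequality in (8). The factor $(n+\vartheta^2)/(n+\vartheta)$ is nondecreasing in $n$. For $n=1$, it equals $r+2/r-2$, whose minimum is $2\sqrt2-2$, attained at $r=\sqrt2$.

For sharpness, take one link from the helper to the requester. Let it be on for an interval of length $1/R$ in every period of length one, with a uniform phase. Then $\mathcal P(1)=1$. As $R\to\infty$, $D[0,r]$ converges in law to a variable equal to $n$ with probability $1-\vartheta$ and to $n+1$ with probability $\vartheta$. Hence $r\mathcal P(r)\to(1-\vartheta)n+\vartheta r=n+\vartheta^2$. ∎

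## References

[1] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility increases the data offloading ratio in D2D caching networks," in *Proc. IEEE ICC*, 2017, arXiv:1702.05880.

[2] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Exploiting mobility in cache-assisted D2D networks: Performance analysis and optimization," *IEEE Trans. Wireless Commun.*, 2018, arXiv:1806.04069.

[3] N. Golrezaei, P. Mansourifard, A. F. Molisch, and A. G. Dimakis, "Base-station assisted device-to-device communications for high-throughput wireless video networks," *IEEE Trans. Wireless Commun.*, 2014.

[4] M. Grossglauser and D. N. C. Tse, "Mobility increases the capacity of ad hoc wireless networks," *IEEE/ACM Trans. Netw.*, 2002.

[5] C. Jarray and A. Giovanidis, "The effects of mobility on the hit performance of cached D2D networks," in *Proc. WiOpt*, 2016.

[6] G. Alfano, M. Garetto, and E. Leonardi, "Content-centric wireless networks with limited buffers: When mobility hurts," *IEEE/ACM Trans. Netw.*, 2016.

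[7] S. M. Ross, "Average delay in queues with non-stationary Poisson arrivals," *J. Appl. Probab.*, 1978.

[8] C.-S. Chang, X. Chao, and M. Pinedo, "Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture," *Adv. Appl. Probab.*, 1991.

[9] N. Bäuerle and T. Rolski, "A monotonicity result for the workload in Markov-modulated queues," *J. Appl. Probab.*, 1998.

[10] Y. Shmalo, "Finite-state counterexamples to Ross's second queueing conjecture," arXiv:2609.25084, 2026.

[11] N. S. Ramesan and F. Baccelli, "How wireless queues benefit from motion: An analysis of the continuum between zero and infinite mobility," arXiv:2010.11749, 2020.

[12] T. Ho *et al.*, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, 2006.

[13] E. J. Anderson, P. Nash, and A. B. Philpott, "A class of continuous network flow problems," *Math. Oper. Res.*, 1982.

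[14] B. Hoppe and É. Tardos, "The quickest transshipment problem," *Math. Oper. Res.*, 2000.

[15] A. M. Bruckner and E. Ostrow, "Some function classes related to the class of convex functions," *Pacific J. Math.*, 1962.

[16] O. Kella and M. Sverchkov, "On concavity of the mean function and stochastic ordering for reflected processes with stationary increments," *J. Appl. Probab.*, 1994.
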